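# One-shot Bias Correction in Distributionally Robust Learning Requires Disclosing Raw Records

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Bühlmann and Guo estimate a distributionally robust prediction model by aggregating models fitted at separate sites. Their plug-in estimator needs one upload from each site. Their more accurate bias-corrected estimator needs a second round. We determine the cost of removing that round. For three or more sources, we construct a model class on which every one-shot protocol that beats the plug-in rate discloses individual records verbatim, whatever the form of its messages. The number of records disclosed matches, up to a constant, the number one would upload in the clear to reach the same accuracy. It can be a constant fraction of the data set. This gives the one-shot minimax rate over finite model classes as a function of the message length. For sparse linear sources in dimension $p$, one-shot correction needs order $p$ bits, whereas two rounds need a number logarithmic in $p$.

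## 1. Introduction

Institutions that cannot pool their records often exchange fitted models instead. The simplest arrangement is one-shot: each site sends one message and takes no further part. We study what this arrangement can achieve for the distributionally robust learning (DRoL) problem of Wang, Bühlmann and Guo [20].

There are $L$ sites. Site $l$ holds $n$ i.i.d. records $(X,Y)$ with regression function $f^{(l)}$, and the sites are independent. Let $\mathbf Q_X$ be the target covariate distribution. By [20, Theorem 2.1], the model that maximizes the worst-case explained variance over mixtures of the sources is

$$
f^*=\sum_{l=1}^L q_l^*f^{(l)},\qquad q^*\in\arg\min_{q\in\Delta^L}q^\top\Gamma q,\qquad \Gamma_{k,l}=\mathbb E_{\mathbf Q_X}[f^{(k)}f^{(l)}].
$$

Thus $f^*$ is the point of smallest norm in the convex hull of the source models.

Two federated estimators are given in [20]. The plug-in estimator uses only the fitted models and is one-shot. The bias-corrected estimator requires each site to evaluate the other sites' models on its own records. Appendix A.5 of [20] notes that the first is more private and may be slower. Could a better single message deliver the corrected rate while keeping the records private? We show that in general it cannot.

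### 1.1. Our results and contribution

Suppose a fitted model takes $m$ bits to describe and a covariate vector takes $d$ bits. The table shows our rates for $m=\sqrt n$ when no eigenvalue condition is placed on $\Gamma$.

| Protocol | Bits uploaded per site | Error |
|---|---|---|
| Plug-in | $\sqrt n$ | $n^{-1/8}$ |
| Two-round bias correction | $2\sqrt n$ | $n^{-1/4}$ |
| Best one-shot protocol | $rd$, with $\sqrt n\le r\le n$ | $r^{-1/4}$ |

The last row is attained by uploading the fitted model and about $r$ raw records. Our main results are the following.

- **Disclosure.** On a suitable model class, any one-shot protocol that improves on plug-in as much as uploading $r$ records does allows order $r$ records to be reconstructed exactly (Theorem 4.2).
- **The one-shot minimax rate.** We obtain matching bounds in $n$, $m$, $d$, the message length and the smallest eigenvalue of $\Gamma$ (Theorem 4.3). Under differential privacy, the plug-in rate is optimal in one shot (Corollary 4.1).
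- **Sparse linear models.** In this main example of [20], we find the one-shot rate up to constants outside a transition window of message lengths. Inside it our bounds differ by at most a factor of order $\sqrt{\log s}$, where $s$ is the sparsity (Theorem 4.4).

Three sources are needed for these lower bounds. With two sources, one extra number per site replaces the second round.

### 1.2. Related works

*Maximin aggregation.* The target $f^*$ and the plug-in estimator originate in [17, 6]. Bias correction of $\Gamma$ was developed in [11, 20]. Upper bounds for a cross-entropy version, including one of order $n^{-1/4}$, appear in [12]. These works give no lower bounds for federated protocols.

*Interaction in distributed estimation.* Separations between interactive and non-interactive protocols are known when each user holds one observation [8, 1]. Interaction is studied for vertically partitioned private regression in [2]. Communication bounds for a common sparse parameter are given in [4, 14]. Our difficulty has a different origin: the functional that a site must report is determined by another site's model. The proof of Theorem 4.4 follows the strong data processing approach of [4, 13], with an added step for the dependence created by a random design.

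*Reconstruction and memorization.* Accurate answers to many queries permit reconstruction or tracing [9, 10]. Subsampling is space-optimal for itemset frequency sketches [15], and some prediction tasks force a learner to memorize its data [5]. These are the closest results in spirit. In our setting the server needs only one bit about the population, and whole records are recovered without a list of candidates. Our argument draws a second sample from the posterior and bounds a truncated second moment. We take this idea from the proof of the spread lemma in [18].

### 1.3. Notations

For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathbf Q_X)$. For vectors they are Euclidean. The largest absolute entry of a matrix is $\|\cdot\|_\infty$. Mutual information $I$ is in nats. The number $L\ge2$ is fixed. The constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on $L$. The constant $C_0=C_0(L)$ is sufficiently large.

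## 2. Federated Protocols: Models and Definitions

### 2.1. Source Models

We assume that $\mathbf Q_X$ is known and is also the covariate distribution at every site. This is the most favorable case of [20], so the lower bounds carry over to models that allow covariate shift or a finite target sample. We consider two settings.

**Assumption 1 (finite model class).** $\mathbf Q_X$ is uniform on $\{0,1\}^d$ and $|Y|\le1$. Each $f^{(l)}$ lies in a known class $\mathcal F$ of at most $2^m$ functions with values in $[-1,1]$. Here $d\ge C_0\log n$ and $C_0\log(nd)\le m\le n/C_0$, with $n\ge2$. Put $M=1$ and $\delta_n=\sqrt{m/n}$.

**Assumption 2 (sparse linear model).** $\mathbf Q_X=\mathcal N(0,I_p)$, and $Y$ equals $X^\top\beta^{(l)}$ plus independent standard normal noise, with $\|\beta^{(l)}\|_0\le s$ and $\|\beta^{(l)}\|\le M$. Here $M\ge1$, $p\ge C_0$, $4\le s\le\sqrt p$ and $n\ge C_0s\log p$. Put $\delta_n=\sqrt{s\log p/n}$ and $m=\lceil C_0s\log(npM)\rceil$.

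In both settings $\delta_n$ is the estimation rate of a source model and $m$ is its description length. Fix $0\le\lambda\le M^2/C_0$. Sources are *admissible* if they satisfy the assumption in force and $\lambda_{\min}(\Gamma)\ge\lambda$. Our rates involve

$$
\Phi(a)=\frac{a}{\sqrt{a\vee\lambda}}=\min\Big\{\sqrt a,\ \frac a{\sqrt\lambda}\Big\}.
$$

This function is increasing and subadditive, and $\sqrt t\,\Phi(a)\le\Phi(ta)\le t\,\Phi(a)$ for $t\ge1$.

### 2.2. One-shot Protocols

In a one-shot protocol, site $l$ computes a message $\Pi_l$ from its records, its own randomness and a public random seed. The seed is treated as part of the message but does not count toward its length. A server computes $\widehat f$ from the messages.

A protocol has *accuracy* $\rho$ if $\mathbb P(\|\widehat f-f^*\|\le\rho)\ge0.9$ for all admissible sources. Let $\mathcal R(B)$ be the infimum of the accuracies of one-shot protocols with $B$-bit messages. In particular, $\mathcal R(\infty)$ is the minimax rate with pooled data.

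## 3. Algorithms: Bias Correction in One or Two Rounds

### 3.1. The Bias Terms

Each site fits $\widehat f^{(l)}$ on half of its records and uploads it in $m$ bits. Under Assumption 1 it uses least squares over $\mathcal F$. Under Assumption 2 it uses the Lasso, keeps the $s$ largest coefficients, and rounds them to multiples of $n^{-1/2}$ in $[-M,M]$. Following [20], define

$$
\mathcal D_{k,l}=\langle\widehat f^{(k)},\widehat f^{(l)}-f^{(l)}\rangle .
$$

Given estimates of these terms, the server computes

$$
\widehat\Gamma_{k,l}=\langle\widehat f^{(k)},\widehat f^{(l)}\rangle-\widehat{\mathcal D}_{k,l}-\widehat{\mathcal D}_{l,k},\qquad
\widehat q\in\arg\min_{q\in\Delta^L}q^\top\widehat\Gamma q,\qquad
\widehat f=\sum_l\widehat q_l\widehat f^{(l)}.
$$

The *plug-in protocol* sets $\widehat{\mathcal D}=0$. In the *two-round protocol*, the server broadcasts the fitted models. Site $l$ then returns the averages of $\widehat f^{(k)}(X)(\widehat f^{(l)}(X)-Y)$ over its held-out records, rounded to multiples of $n^{-1/2}$ in $[-2M,2M]$. These are the two algorithms of [20], with a single sample split.

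### 3.2. One-shot Corrections

Let $B\ge2m$.

*Raw records (Assumption 1).* Each site uploads as many held-out records as fit in the remaining $B-m$ bits, after rounding the outcomes to $\pm1$ without bias. The server computes the averages itself.

*Threshold and sketch (Assumption 2).* Put $\xi=p/(sB)$. Site $l$ proceeds as follows.

1. It computes the average $z$ of $X(X^\top\widehat\beta^{(l)}-Y)$ over its held-out records.
2. It soft-thresholds $z$ at level $\sqrt{40\log(1+\xi)/n}$ to obtain $y$.
3. It uploads $\|y\|$, rounded to a multiple $\widehat N$ of $n^{-1/2}$. It also uploads the signs of $\langle g_i,y\rangle$ for $B'=\lfloor B/4\rfloor$ public standard Gaussian vectors $g_i$, a sketch of the kind used in [7].

The server sets

$$
\widehat{\mathcal D}_{k,l}=\sqrt{\pi/2}\;\frac{\widehat N}{B'}\sum_{i=1}^{B'}\operatorname{sign}\langle g_i,y\rangle\,\langle g_i,\widehat\beta^{(k)}\rangle .
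$$

## 4. Theoretical Results

We first record the benchmarks.

**Theorem 4.1.** *Suppose Assumption 1 or 2 holds.*

*(a) The plug-in protocol has accuracy $C\Phi(M\delta_n)$.*

*(b) The two-round protocol has accuracy $C\{\delta_n+\Phi(M/\sqrt n)\}$, and each site uploads at most $2m$ bits.*

*(c) If $L=2$, a one-shot protocol with $2m$-bit messages attains the accuracy in (b).*

*Under Assumption 1, the rates in (a) and (b) are also attained with 1-differentially private uploads.*

The two rates agree when $\lambda\asymp M^2$, so bias correction matters only when $\lambda\ll M^2$. This includes the regime emphasized in [20], where $\lambda\asymp1$ and $M$ grows. There, Theorem 4.1 replaces their terms $M^2\delta_n$ and $M^2/\sqrt n$ by $M\delta_n$ and $M/\sqrt n$.

### 4.1. Disclosure of Records

**Theorem 4.2.** *Let $L\ge3$. For all parameters allowed in Assumption 1, there is a class $\mathcal F_0$ of at most $2^m$ functions with the following property.*

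*Let $1/n\le\epsilon\le\delta_n/4$, and consider any one-shot protocol with accuracy $c\,\Phi(\epsilon)$ on $\mathcal F_0$. Then there are admissible sources and a randomized map from $\Pi_1$ to a list of $n$ records such that*

$$
\mathbb P\Big(\text{more than }\frac1{10\epsilon^2}\text{ of the records of site 1 appear in the list}\Big)\ge\frac18 .
$$

There is no restriction on the length of the messages. A list prepared without the message contains even one true record with probability at most $n^22^{-d}$. The count is sharp in order: for $\epsilon\ge n^{-1/2}$, uploading order $\epsilon^{-2}$ raw records gives accuracy $C\{\delta_n+\Phi(\epsilon)\}$.

For example, suppose $m\le\sqrt n\wedge\lambda^{-1}$, so that the two-round rate is $\Phi(n^{-1/2})$. A one-shot protocol within a fixed factor of this rate must, for large $n$, disclose a constant fraction of site 1's records with probability at least $1/8$.

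The theorem is information-theoretic. The class $\mathcal F_0$ comes from a random construction, and we do not claim that the reconstruction is computationally efficient.

**Theorem 4.3.** *Suppose Assumption 1 holds, $L\ge3$ and $2m\le B\le\infty$. Then*

$$
\sup_{|\mathcal F|\le2^m}\mathcal R(B)\asymp\delta_n+\Phi(\epsilon_B),\qquad
\epsilon_B=\min\Big\{\delta_n,\ \sqrt{\frac dB}\vee\frac1{\sqrt n}\Big\}.
$$

*The lower bound holds on $\mathcal F_0$. The upper bound is attained by the better of the plug-in and raw-record protocols.*

Taking $B=\infty$ shows that the two-round protocol is minimax optimal even among procedures that pool the data. In one shot, the plug-in rate cannot be improved until $B$ exceeds $nd/m$.

**Corollary 4.1.** *Let $L\ge3$. Suppose the message of site 1 is $(\alpha,\alpha')$-differentially private with $\alpha\le d/4$ and $\alpha'\le1/(16n)$. Then no one-shot protocol has accuracy better than $c\,\Phi(\delta_n)$ on $\mathcal F_0$.*

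### 4.2. High-dimensional Sparse Linear Model

**Theorem 4.4.** *Suppose Assumption 2 holds, $L\ge3$ and $B\ge2m$. Put $\xi=p/(sB)$ and $t=\sqrt{\log(es+p/B)}$. Then*

$$
\delta_n+\Phi(M\underline\epsilon_B)\lesssim\mathcal R(B)\lesssim\delta_n+\Phi(M\overline\epsilon_B),
$$

*where*

$$
n\underline\epsilon_B^2=1+\frac{s\log^2(1+t\sqrt\xi)}{t^2},\qquad n\overline\epsilon_B^2=1+s\log(1+\xi).
$$

Since $t^2=\log s+\log(e+\xi)$, the two bounds match in two regimes. For any fixed $\kappa>0$, with constants that may depend on $\kappa$,

$$
n\underline\epsilon_B^2\asymp n\overline\epsilon_B^2\asymp
\begin{cases}
s\log(p/B), & B\le p/s^{1+\kappa},\\
1+p/B, & B\ge(p\log s)/s .
\end{cases}
$$

Between these regimes $\overline\epsilon_B/\underline\epsilon_B\lesssim\sqrt{\log s}$, and we do not determine the exact rate.

In particular, plug-in is the optimal one-shot method whenever $B\le p^{1-\kappa}/s$. When $\delta_n\lesssim\Phi(M/\sqrt n)$, reaching the two-round rate in one shot requires $B\gtrsim p$, and $B\asymp p+m$ suffices.

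The lower bounds in Theorems 4.3 and 4.4 restrict only site 1. They use only that its message has mutual information at most $B$ bits with its records, for all admissible sources.

## Appendix A. Proofs

We prove the upper bounds first, then reduce the lower bounds to the recovery of a sign. The two lemmas are proved in Appendix B.

### A.1. Proof of Theorem 4.1 and of the upper bounds in Theorems 4.3 and 4.4

We use a number of events that depends only on $L$. Constants are chosen so that their total failure probability is at most $0.1$.

*Fitted models.* We claim that $\|\widehat f^{(l)}-f^{(l)}\|\le C\delta_n\le1$ for every $l$.

Under Assumption 1, the variable $(Y-f(X))^2-(Y-f^{(l)}(X))^2$ is bounded by 4 in absolute value. It has mean $\|f-f^{(l)}\|^2$ and second moment at most $16\|f-f^{(l)}\|^2$. Bernstein's inequality and a union bound prove the claim for every $f\in\mathcal F$ whose residual sum of squares is within $Cm$ of the minimum.

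Under Assumption 2, the Lasso with penalty $C\sqrt{\log p/n}$ has error at most $C\delta_n$ with probability at least $1-Cp^{-c}-Ce^{-cn}$ [3, 19]. Keeping $s$ coefficients at most doubles the error, and rounding adds at most $\sqrt{s/n}$.

We condition on the fitted models from now on.

*Aggregation.* Suppose all $|\widehat{\mathcal D}_{k,l}-\mathcal D_{k,l}|\le CM\epsilon$. The identity

$$
\Gamma_{k,l}=\langle\widehat f^{(k)},\widehat f^{(l)}\rangle-\mathcal D_{k,l}-\mathcal D_{l,k}+\langle\widehat f^{(k)}-f^{(k)},\widehat f^{(l)}-f^{(l)}\rangle
$$

gives $a:=\|\widehat\Gamma-\Gamma\|_\infty\lesssim M\epsilon+\delta_n^2$. Put $w=\widehat q-q^*$ and $E=(w^\top\Gamma w)^{1/2}$. First-order optimality gives $q^{*\top}\Gamma w\ge0\ge\widehat q^\top\widehat\Gamma w$, whether or not $\widehat\Gamma$ is positive semidefinite. Hence

$$
E^2\le\widehat q^\top(\Gamma-\widehat\Gamma)w\le a\|w\|_1. \tag{A.1}
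$$

Since $\|w\|_1\le2$ and $\lambda\|w\|_1^2\le LE^2$, we get $E\le\sqrt L\,\Phi(a)$. Using $\Phi(\delta_n^2)\le\delta_n$,

$$
\|\widehat f-f^*\|\le C\delta_n+E\lesssim\delta_n+\Phi(M\epsilon). \tag{A.2}
$$

*Parts (a) and (b), and Theorem 4.3.* For plug-in, (A.2) applies with $\epsilon=\delta_n$, and $\Phi(M\delta_n)\ge\delta_n$.

The variable $\widehat f^{(k)}(X)(\widehat f^{(l)}(X)-Y)$ has mean $\mathcal D_{k,l}$ and variance at most $CM^2$. An average over $r$ held-out records therefore gives $\epsilon=r^{-1/2}$. The two-round protocol has $r\asymp n$, and its $L$ returned numbers take at most $m$ bits. The raw-record protocol has $r\asymp n\wedge(B/d)$ whenever $d/B\le\delta_n^2$, which is the only case where it is needed.

*Privacy.* Select $\widehat f^{(l)}$ by the exponential mechanism [16], whose residual sum of squares is within $Cm$ of the minimum. Add Laplace noise of scale $C/n$ to the returned averages before rounding. Each record is used in only one of these two steps, and the rates are unchanged.

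*Part (c).* Site $l$ uploads $\widehat{\mathcal D}_{l,l}$, which the server also uses for $\widehat{\mathcal D}_{k,l}$. Put $u=\|f^{(1)}-f^{(2)}\|$. Then $a\le a_0+C\delta_nu$, with $a_0=C(M/\sqrt n+\delta_n^2)$. Here $E=u\|w\|_1/2\le u$ and $u^2\ge2\lambda$. So (A.1) gives

$$
E\le C\delta_n+\min\{u,2a_0/u\}\lesssim\delta_n+\Phi(M/\sqrt n).
$$

*Theorem 4.4.* The number $\langle z,\widehat\beta^{(k)}\rangle$ is the two-round average, so it is within $CM/\sqrt n$ of $\mathcal D_{k,l}$. Since $\|\widehat\beta^{(k)}\|_1\le2M\sqrt s$, replacing $z$ by $y$ changes it by at most $CM\overline\epsilon_B$.

Next we bound $\|y\|$. The coordinates of $z$ in the support of $\widehat\beta^{(l)}-\beta^{(l)}$ have expected sum of squares at most $C\delta_n^2$. Given the held-out residuals, each other coordinate is centered Gaussian. Its variance is at most $20/n$ outside an event of probability $e^{-cn}$. For $G\sim\mathcal N(0,\sigma^2)$ and $b\ge0$, we have $\mathbb E(|G|-b)_+^2\le\sigma^2e^{-b^2/(2\sigma^2)}$. Markov's inequality therefore gives

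$$
\|y\|^2\lesssim\delta_n^2+\frac p{n(1+\xi)} .
$$

On this event $\widehat N$ takes $O(\log(np))$ bits, so the message fits in $B$ bits.

For $y\ne0$, $\mathbb E[\operatorname{sign}\langle g,y\rangle\,g]=\sqrt{2/\pi}\,y/\|y\|$. The sketch thus estimates $\langle y,\widehat\beta^{(k)}\rangle$ with mean squared error at most

$$
CM^2\Big(\frac1n+\frac{\|y\|^2}B\Big)\lesssim\frac{M^2}n\Big(1+\frac{s\xi}{1+\xi}\Big)\le M^2\overline\epsilon_B^2 .
$$

Now apply (A.2). ∎

### A.2. Two hard families

In the first family, three source models form a thin triangle. Site 1 carries a weak signal in a direction that it cannot identify but that site 2 sees clearly. The sign of this signal decides whether source 3 receives any weight.

**Lemma 1.** *Let $L\ge3$, and let $e_1,\dots,e_L$ be orthogonal functions of common norm $M_0$. Let $\theta>0$, and suppose $h^2:=\theta\vee(L^2\lambda/M_0^2)\le1/2$. For $S\in\{\pm1\}$ define*

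$$
f^{(1)}=e_1+S\theta e_2,\quad f^{(2)}=e_2,\quad f^{(3)}=\tfrac12(e_1+e_2)+he_3,\quad f^{(l)}=f^{(3)}+he_l\ \ (l\ge4).
$$

*Then $\lambda_{\min}(\Gamma)\ge\lambda$. Moreover, $\langle f^*,e_3\rangle/M_0$ equals zero if $S=-1$ and is at least $\Phi(M_0^2\theta)/(10L)$ if $S=1$.*

Sources $2,\dots,L$ do not depend on $S$, so their messages can be simulated from $e_2$. With $\theta$ and the other $e_l$ fixed, we obtain:

> **(∗)** If a one-shot protocol has accuracy less than $\Phi(M_0^2\theta)/(20L)$, then $S$ can be guessed from $(e_2,\Pi_1)$ with probability at least $0.9$.

The second family gives the standard bound

$$
\mathcal R(\infty)\gtrsim\delta_n. \tag{A.3}
$$

Take $f^{(l)}=e_l+g$, where $g$ is orthogonal to all $e_l$. Then $\Gamma\succeq M_0^2I$ and $f^*=g+L^{-1}\sum_le_l$.

Under Assumption 1, split $\{0,1\}^d$ into $G=2^{\lceil\log_2(L+1)\rceil}$ equal cells $\mathcal X_0,\mathcal X_1,\dots$. Use outcomes in $\{\pm1\}$ and $e_l=\mathbf 1_{\mathcal X_l}$. Let $g$ range over $2^{\lfloor m/2\rfloor}$ elements of a Varshamov–Gilbert packing of $\{\pm c\delta_n\}^{\mathcal X_0}$, extended by zero.

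Under Assumption 2, take $e_l(x)=Mx_l/2$. Let $g$ range over a packing of $(s-1)$-sparse linear functions of the other coordinates, with norm $c\delta_n$ and log-cardinality of order $s\log p$.

In both cases the log-cardinality is of order $n\delta_n^2$, the separation is of order $c\delta_n$, and the Kullback–Leibler divergences are $O(c^2n\delta_n^2)$. Fano's inequality gives (A.3) for small $c$.

### A.3. Proof of Theorem 4.2

**Step 1: the class.** Use the cells of Section A.2 and outcomes in $\{\pm1\}$. Fix a power of two $\theta\in[1/(2n),\delta_n/4]$. A *pattern* is a function $v$ equal to $\pm1$ on $\mathcal X_2$ and to zero elsewhere.

Let $P_v$ be the law of $n$ records with regression function $\mathbf 1_{\mathcal X_1}+\theta v$, and let $P_0$ be the law when $v=0$. For a data set $z=(x_i,y_i)_{i\le n}$,

$$
\Lambda_v(z):=\frac{dP_v}{dP_0}(z)=\prod_{i=1}^n\big(1+\theta y_iv(x_i)\big).
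$$

Put $T=100e^{n\theta^2}$. Define $\bar\Lambda_v(z)=\Lambda_v(z)$ if the $x_i$ are distinct and $\Lambda_v(z)\le T$, and $\bar\Lambda_v(z)=0$ otherwise. We have $P_v(\Lambda_v>T)\le\mathbb E_{P_0}\Lambda_v^2/T\le0.01$. Two covariates coincide with probability at most $n^22^{-d}\le0.01$. Hence

$$
\mathbb E_{P_0}\bar\Lambda_v\ge0.98. \tag{A.4}
$$

Write $|z\cap z'|$ for the number of records of $z$ that appear in $z'$. Suppose $z$ and $z'$ each have distinct covariates, and let $v$ be a uniformly random pattern. Then $\mathbb E_v\Lambda_v(z)\Lambda_v(z')$ is a product of factors $1+\theta^2yy'$, one for each shared covariate in $\mathcal X_2$. It is therefore at most $e^{\theta^2|z\cap z'|}$.

Draw $N=2^{\lfloor m/2\rfloor}$ independent uniform patterns $u_1,\dots,u_N$, and consider the inequalities

$$
\frac1{2N}\sum_{j=1}^N\sum_{\sigma=\pm1}\bar\Lambda_{\sigma u_j}(z)\bar\Lambda_{\sigma u_j}(z')\le e^{\theta^2|z\cap z'|}+0.01\qquad\text{for all }z,z'. \tag{A.5}
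$$

The left side is an average of $N$ i.i.d. variables in $[0,T^2]$. By Hoeffding's inequality, (A.5) fails with probability at most

$$
2^{2n(d+1)}\exp\big(-2\cdot10^{-4}N/T^4\big).
$$

This is less than one, because $T^4\le10^8e^{m/4}$, $e^{1/4}<\sqrt2$ and $m\ge C_0\log(nd)$. Fix patterns satisfying (A.5).

Let $\mathcal F_0$ contain the functions of Lemma 1 with $e_2=u_j$ and $e_l=\mathbf 1_{\mathcal X_l}$ for $l\ne2$, over all $j$, $S$ and $\theta$. Here $M_0^2=1/G$, and all these functions take values in $[-1,1]$. Add the functions used for (A.3). In total there are at most $CN\log n\le2^m$ functions.

**Step 2: the reconstruction.** Given $\epsilon$, choose the power of two $\theta\in(\epsilon/2,\epsilon]$. Draw $J\in\{1,\dots,N\}$ and $S\in\{\pm1\}$ uniformly and independently, and put $V=Su_J$. Let $Z\sim P_V$ be the data of site 1 and $\Pi$ its message.

For small $c$, statement (∗) provides a guess $\widehat S$, computed from $(J,\Pi)$, such that the event $A=\{\widehat S=S\}$ has probability at least $0.9$.

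Let $\nu_\Pi$ be the conditional law of $Z$ given $\Pi$ when $Z\sim P_0$, and put

$$
R(v,\Pi)=\sum_z\nu_\Pi(z)\bar\Lambda_v(z).
$$

With $\widehat V=\widehat Su_J$, draw the list $Z'$ from the distribution

$$
z'\mapsto\nu_\Pi(z')\bar\Lambda_{\widehat V}(z')\big/R(\widehat V,\Pi).
$$

If the denominator vanishes, choose $Z'$ arbitrarily.

**Step 3: the overlap.** Let $\mathbb P$ be the joint law just described. Let $\mathbb P_0$ be the law of the same procedure when $Z\sim P_0$ independently of $(J,S)$. Define the measure $\bar{\mathbb P}=\bar\Lambda_V(Z)\,\mathbb P_0$. Then $\bar{\mathbb P}\le\mathbb P$, and by (A.4) its mass is at least $0.98$. Write

$$
R=R(V,\Pi),\qquad F=\{|Z\cap Z'|\le1/(10\theta^2)\}.
$$

Under $\mathbb P_0$, the conditional mean of $\bar\Lambda_V(Z)$ given $(J,S,\Pi,\widehat S)$ is $R$, and $S$ is independent of $\widehat S$. Thus $R>0$ holds $\bar{\mathbb P}$-almost everywhere, and

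$$
\int_A\frac1R\,d\bar{\mathbb P}\le\mathbb P_0(A)=\frac12 .
$$

On $A$ we have $\widehat V=V$, so $R$ cancels the denominator in the law of $Z'$. Therefore

$$
\int_{A\cap F}R\,d\bar{\mathbb P}\le\mathbb E_0\sum_{z':\,|Z\cap z'|\le1/(10\theta^2)}\nu_\Pi(z')\,\bar\Lambda_V(Z)\bar\Lambda_V(z')\le e^{0.1}+0.01 .
$$

The last step averages over $V$, which is independent of $(Z,\Pi)$ under $\mathbb P_0$, and uses (A.5). By the Cauchy–Schwarz inequality,

$$
\bar{\mathbb P}(A\cap F)\le\sqrt{(e^{0.1}+0.01)/2}<0.75 .
$$

Hence $\mathbb P(F^c)\ge0.9-0.75-0.02>1/8$.

Some value of $(J,S)$ attains at least this probability. Fixing it gives admissible sources and a map that depends only on $\Pi$. Since $\theta\le\epsilon$, the theorem follows. ∎

### A.4. Proof of the lower bound in Theorem 4.3 and of Corollary 4.1

In view of (A.3), it suffices to rule out accuracy $c\,\Phi(\epsilon_B/20)$. If this accuracy were attained, Theorem 4.2 would recover at least $r$ records with probability at least $1/8$, for an integer

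$$
r>40/\epsilon_B^2\ge40\min\{B/d,n\}.
$$

This is impossible if $B/d\ge n$.

Otherwise, a list independent of the data contains $r$ of the records with probability at most $\binom nr(n2^{-d})^r\le2^{-rd/2}$. Apply the data processing inequality to the indicator of this event. It gives

$$
B\ge\frac{I(Z;\Pi_1)}{\log2}\ge\frac{rd}{16}-1>2.5B-1,
$$

a contradiction.

For the corollary, replace record $i$ in the input by an independent copy. The resulting list contains the original record with probability at most $n2^{-d}$. By differential privacy and a union bound, the actual list contains some true record with probability at most $n(e^\alpha n2^{-d}+\alpha')<1/8$. Apply Theorem 4.2 with $\epsilon=\delta_n/4$. ∎

### A.5. Proof of the lower bound in Theorem 4.4

**Lemma 2.** *There are absolute constants $c_1,C>0$ such that the following holds. Let $s\ge1$, $K\ge2$, $n\ge C\log(2sK)$ and $B\ge s\log(2K)$. Put*

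$$
t^2=\log(es+sK/B),\qquad\mu=\frac{c_1}t\log\big(1+t\sqrt{K/B}\big),\qquad\tau=\mu/\sqrt n .
$$

*Let $V=(V_1,\dots,V_s)$ have independent blocks, each uniform on the $2K$ signed coordinate vectors of length $\tau$ in $\mathbb R^K$. Let $X\in\mathbb R^{n\times sK}$ be an independent standard Gaussian matrix, and let $Y$ equal $XV$ plus independent standard normal noise. If $\Pi$ is generated from $(X,Y)$ and $I(X,Y;\Pi\mid V)\le B$, then $I(V;\Pi)\le1/4$.*

Apply the lemma with $s-3$ blocks of width $K=\lfloor(p-L)/(s-3)\rfloor$, placed after the first $L$ coordinates. Let $U$ have the law of $V$, and put $\epsilon=\|U\|=\tau\sqrt{s-3}$, so that $\epsilon\lesssim\delta_n$. In Lemma 1 take

$$
M_0=M/2,\qquad\theta=\epsilon/M_0,\qquad e_2(x)=M_0\,x^\top U/\epsilon,\qquad e_l(x)=M_0x_l\ \ (l\ne2),
$$

with an independent uniform sign $S$. These sources are admissible.

The coefficient vector of site 1 is a fixed vector plus $V=SU$. Its records can therefore be generated from $(X,Y)$ in Lemma 2. So $I(U,S;\Pi_1)=I(V;\Pi_1)\le1/4$. By Pinsker's inequality, a guess of $S$ from $(U,\Pi_1)$ is correct with probability at most $1/2+\sqrt{1/8}<0.9$. Statement (∗) now gives $\mathcal R(B)\gtrsim\Phi(M\epsilon)$.

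Next use the same sources with a fixed 1-sparse $U$ of norm $\epsilon=1/(4\sqrt n)$. The two signs give data distributions at Kullback–Leibler divergence $1/8$, so $\mathcal R(\infty)\gtrsim\Phi(M/\sqrt n)$.

Since $s-3\asymp s$ and $K\asymp p/s$, these two bounds and (A.3) prove the theorem. ∎

## Appendix B. Proofs of Lemmas

### B.1. Proof of Lemma 1

Solving for the $e_l$ in terms of the $f^{(l)}$ gives coefficients of absolute value at most $1/h$. Hence $\lambda_{\min}(\Gamma)\ge M_0^2h^2/L^2\ge\lambda$.

Moving weight from a source $l\ge4$ to source 3 reduces the norm, so $q_l^*=0$ for $l\ge4$. To compute the other weights, rescale so that $\|e_l\|=1$. Put

$$
\vartheta=S\theta,\qquad\kappa=\frac1{1+(1-\vartheta)^2},\qquad g=\kappa\{(1-\vartheta)e_1+e_2\}.
$$

Then $g=af^{(1)}+(1-a)f^{(2)}$ with $a=\kappa(1-\vartheta)\in[2/5,1/2]$. Also $\langle f^{(1)},g\rangle=\langle f^{(2)},g\rangle=\|g\|^2=\kappa$. Define

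$$
w=f^{(3)}-\tfrac12(f^{(1)}+f^{(2)})=-\tfrac\vartheta2e_2+he_3,
$$

so that $\langle w,g\rangle=-\vartheta\kappa/2$. It follows that

$$
0\ge\|f^*\|^2-\|g\|^2\ge2\langle f^*-g,g\rangle=-q_3^*\vartheta\kappa. \tag{B.1}
$$

If $S=-1$, this forces $q_3^*=0$.

If $S=1$, then $\kappa\ge1/2$. For $b=\theta/(5h^2)\le1/5$, the point $g+bw$ lies in the convex hull, and

$$
\|g+bw\|^2-\|g\|^2\le-b\theta\kappa+\tfrac54b^2h^2\le-b\theta\kappa/2 .
$$

With (B.1), this gives $q_3^*\ge b/2$. In the original scale,

$$
\frac{\langle f^*,e_3\rangle}{M_0}=q_3^*hM_0\ge\frac{M_0\theta}{10h}\ge\frac{\Phi(M_0^2\theta)}{10L}.\qquad∎
$$

### B.2. Proof of Lemma 2

All constants here are absolute. Put $y=\log(1+t\sqrt{K/B})$. Since $t\ge1$ and $K/B\le e^{t^2}$, we have $y\le2t^2$. Thus $\mu\le t$ when $c_1\le1/2$.

**Step 1: one block at a time.** Write $X=(X_1,\dots,X_s)$ in blocks, and let $W_b=(Y,X_{<b},V_{<b})$. Every block of $V$ has the same norm, so $V_b$ is independent of $W_b$. The chain rule gives

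$$
I(V;\Pi)\le\sum_bI(V_b;\Pi\mid W_b). \tag{B.2}
$$

Fix $b$. The residual $R=Y-\sum_{a<b}X_aV_a$ is a function of $W_b$. Its law is $\mathcal N(0,\sigma^2I_n)$, where $\sigma^2=1+(s-b+1)\tau^2$. Put $\sigma_1^2=\sigma^2-\tau^2\ge1$ and $\gamma=\mathcal N(0,I_n)$.

Given $W_b$ and $V$, the columns of $X_b$ are independent. All have law $\gamma$ except the column selected by $V_b$. That column has $\gamma$-density

$$
\ell_\pm(x)=\Big(\frac\sigma{\sigma_1}\Big)^n\exp\Big(\frac{\|R\|^2}{2\sigma^2}-\frac{\|R\mp\tau x\|^2}{2\sigma_1^2}\Big),
$$

with the sign of $V_b$. Let $j$ range over the $2K$ values of $V_b$, and let $\operatorname{av}_j$ denote their average. Write $\ell_j$ for the corresponding density evaluated at the corresponding column. Given $W_b$ alone, each column has $\gamma$-density

$$
1-\frac1K+\frac{\ell_++\ell_-}{2K}. \tag{B.3}
$$

Let $\mathbb E_0$ denote expectation with $x\sim\gamma$ independent of $R$. For $q\ge2$ with $(q-1)\tau\le1/2$, a Gaussian integral gives, with $\varrho=\tau/\sigma$,

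$$
\mathbb E_0\ell_\pm^q=\big\{(1-\varrho^2)^{q-1}(1-(q-1)^2\varrho^2)\big\}^{-n/2}\le e^{q^2\mu^2}. \tag{B.4}
$$

Put $\chi=e^{4\mu^2}-1$. By (B.3) and (B.4), $\mathbb E\,\ell_j\le1+\chi/K$.

**Step 2: removing the dependence between blocks.** Define

$$
\pi_j=2K\,\mathbb P(V_b=j\mid V_{<b},X,Y),\qquad r_j=\mathbb E[\pi_j\mid W_b,\Pi],\qquad\tilde r_j=\mathbb E[\ell_j\mid W_b,\Pi].
$$

Because $\Pi$ is generated from $(X,Y)$, we have $r_j=2K\,\mathbb P(V_b=j\mid W_b,\Pi)$. Hence

$$
I(V_b;\Pi\mid W_b)=\mathbb E\operatorname{av}_j\phi(r_j),\qquad\phi(r)=r\log r-r+1 .
$$

Write $p(X\mid\cdot)$ for conditional densities relative to the standard Gaussian law. Multiplying over blocks, and using that $V$ is independent of $Y$,

$$
\prod_b\ell_{V_b}=p(X\mid V,Y),\qquad\prod_b\pi_{V_b}=\frac{p(X\mid V,Y)}{p(X\mid Y)} .
$$

Therefore

$$
\sum_b\mathbb E\operatorname{av}_j\pi_j\log(\pi_j/\ell_j)=-\mathbb E\log p(X\mid Y)\le0 .
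$$

The function $(\sqrt u-\sqrt v)^2$ is jointly convex and is at most $u\log(u/v)-u+v$. Since $\operatorname{av}_j\pi_j=1$, Jensen's inequality gives

$$
\sum_b\mathbb E\operatorname{av}_j\big(\sqrt{r_j}-\sqrt{\tilde r_j}\big)^2\le s\chi/K. \tag{B.5}
$$

For $0\le r\le2K$ and $\tilde r\ge0$,

$$
\phi(r)\le64(\tilde r-1)^2+C\log(2K)\big(\sqrt r-\sqrt{\tilde r}\big)^2. \tag{B.6}
$$

Indeed, if $|\sqrt r-1|\le2|\sqrt r-\sqrt{\tilde r}|$, use $\phi(r)\le C\log(2K)(\sqrt r-1)^2$. Otherwise $|\sqrt r-1|\le2|\sqrt{\tilde r}-1|$, and then $\phi(r)\le(r-1)^2\le64(\tilde r-1)^2$.

**Step 3: bounding $\tilde r_j-1$.** Let $\nu_j$ be the law, given $(W_b,\Pi)$, of the column attached to $j$. Then $\tilde r_j-1=\int\ell_j\,d(\nu_j-\gamma)$. Put $T=e^{C_1\mu t}$, where $C_1$ is large and $c_1\le1/(2C_1)$. Split $\ell_j=\ell'+\ell''$ with $\ell'=\ell_j\wedge T$.

*The tail.* Apply (B.4) with $q=t/\mu+4$, which is allowed because $(q-1)\tau\le4t/\sqrt n\le1/2$. It gives

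$$
\mathbb E_0(\ell'')^4\le T^{-t/\mu}e^{25t^2}=e^{-(C_1-25)t^2}.
$$

By Jensen's inequality, (B.3) and the Cauchy–Schwarz inequality,

$$
\mathbb E\Big(\int\ell''\,d(\nu_j-\gamma)\Big)^2\le\mathbb E_0\big[(\ell'')^2(2+\ell_++\ell_-)\big]\le4e^{-(C_1-29)t^2/2}. \tag{B.7}
$$

*The truncated part.* The event $\|R\|^2\le5n\sigma^2$ has probability at least $1-e^{-n}$. On this event, wherever $\ell_\pm\le T$,

$$
\|\nabla\ell_\pm\|^2=\frac{\tau^2\ell_\pm^2\|R\mp\tau x\|^2}{\sigma_1^4}\le2\tau^2\ell_\pm^2(3n-\log\ell_\pm)\le7\mu^2T^2 .
$$

So $\ell'$ is $\sqrt7\mu T$-Lipschitz. By Gaussian concentration and the variational formula for relative entropy, an $H$-Lipschitz function $\psi$ satisfies $(\int\psi\,d(\nu-\gamma))^2\le2H^2\,\mathrm{KL}(\nu\|\gamma)$. Hence

$$
\mathbb E\Big(\int\ell'\,d(\nu_j-\gamma)\Big)^2\le14\mu^2T^2\,\mathbb E\,\mathrm{KL}(\nu_j\|\gamma)+T^2e^{-n}. \tag{B.8}
$$

**Step 4: the information budget.** Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Thus

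$$
K\,\mathbb E\operatorname{av}_j\mathrm{KL}(\nu_j\|\gamma)\le I(X_b;\Pi\mid W_b)+\mathbb E\log\operatorname{av}_j\ell_j\le I(X_b;\Pi\mid W_b)+\chi/K .
$$

By the chain rule,

$$
\sum_bI(X_b;\Pi\mid W_b)\le I(V,X,Y;\Pi)\le s\log(2K)+B\le2B .
$$

Put $\zeta=\mu^2T^2B/K$. Since $\chi\le4\mu^2T^2$, we have $s\log(2K)\chi/K\le4\zeta$. Combining (B.2) and (B.5)–(B.8) gives

$$
I(V;\Pi)\le C\zeta(1+\zeta)+Cs\,e^{-(C_1-29)t^2/2}+Cs\,T^2e^{-n},
$$

where $C$ does not depend on $C_1$ or $c_1$.

Because $e^{t^2}\ge es$, a large $C_1$ makes the second term at most $1/12$. Next, $T=e^{C_1c_1y}\le e^{y/2}$, so

$$
\mu T\le\frac{c_1ye^{y/2}}t\le\frac{c_1(e^y-1)}t=c_1\sqrt{K/B}.
$$

Thus $\zeta\le c_1^2$, and a small $c_1$ makes the first term at most $1/12$. Finally $T^2\le1+t\sqrt K$, so the condition on $n$ makes the third term at most $1/12$. ∎
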